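# Optimal Regret in Known MDPs with Vectorial Feedback and Locally Observed Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent in a known communicating Markov Decision Process (MDP) who maximizes a concave function of her average outcome vector. Like the algorithm TFW-UCRL2 of Cheung (2019), she sees the function and its gradient only at averages of outcomes that she has already received. For Lipschitz functions with $\nu$-Hölder gradients, we show that the optimal expected regret after $T$ steps, in the worst case over MDPs of diameter $D$ and arbitrary size, is $\Theta((D/T)^{(1+3\nu)/(5+3\nu)})$. For non-smooth functions this is $\Theta((D/T)^{1/5})$. For every $\nu<1$, it is polynomially worse than what an agent who knows the function can achieve. The lower bound uses exponentially many states. We also bound what can be gained by tuning Cheung's gradient threshold online. With only $D+3$ states, no tuning rule beats $(D/T)^{\nu/(1+\nu)}$. On fixed five-state instances with Cheung's own objective, the best exponent available to such rules can be arbitrarily close to $1/2$, although $2/3$ is achievable.

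## 1 Introduction

In the Complex-Objective Online MDP (CO-OMDP) problem of Cheung [6], each action produces a vector of outcomes. The agent is paid a concave function $g$ of the average vector. Balancing the coordinates forces her to move between states, and each move can waste about $D$ steps, where $D$ is the diameter.

The algorithm TFW-UCRL2 [6] handles this by following a policy that is greedy for the gradient of $g$ at the running average. It recomputes the policy when the accumulated change in the gradient passes a threshold $Q$. For smooth $g$, the regret bound has one term for learning the model and one for balancing. At the best $Q$, the balancing term is $\tilde O(\sqrt{D/T})$, regardless of the size of the MDP.

That work leaves two questions about how far the method goes.

1. TFW-UCRL2 needs only local information on $g$, namely the marginal value of each outcome at the current average. The extension to non-smooth objectives [7], with rate $\tilde O(T^{-1/3})$, uses the Fenchel conjugate of $g$ instead. What can be achieved with local information alone?
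2. Cheung proposes tuning $Q$ online as a research direction. Can this improve the rate?

We answer both in the setting where the model is known, which isolates the cost of balancing. For objectives with $\nu$-Hölder gradients, the regret scales as $(D/T)^\alpha$ with the following exponents.

| Agent | Exponent $\alpha$ | $\nu\to0$ | $\nu=1$ |
|---|---|---|---|
| Greedy, with any threshold rule | at most $\frac{\nu}{1+\nu}$ | $0$ | $1/2$ |
| Any use of local information | exactly $\frac{1+3\nu}{5+3\nu}$ | $1/5$ | $1/2$ |
| Knows $g$ | at least $\frac{1+\nu}{3+\nu}$ | $1/3$ | $1/2$ |

The middle row is our main result. The three expressions agree at $\nu=1$, which is the case treated in [6]. They are strictly ordered for every $\nu<1$.

**Related Literature.** CO-OMDPs combine bandits with concave rewards [2] and online MDPs with scalar rewards [11]. The closest lower bounds we know of in this model are the failure of stationary policies [6] and a trade-off between regret and the number of alternations [7]. Neither rules out a rate of $T^{-1/2}$.

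For Frank-Wolfe methods, sparsity arguments show that $\Omega(1/\varepsilon)$ vertices are needed for smooth objectives and $\Omega(1/\varepsilon^2)$ for non-smooth ones [10, 13]. Ouyang and Squires [17] give a method that uses $O(\varepsilon^{-4/(1+3\nu)})$ linear optimizations. Our construction shows that this many vertices are necessary when all queries lie in the hull of the vertices found so far. The recent lower bounds for projection-free online learning [1, 19, 20] concern changing losses and a domain accessed through an oracle. Here the domain is known and the objective is fixed.

Our lower bound uses three standard tools: the staircase function of Nemirovski and Yudin [14], local smoothing [9], and a simulation argument for randomized algorithms as in [21]. Hiding information behind an additional term recalls the wall function of [4]. The new ingredient is a staircase whose every step requires many fresh state visits.

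Our algorithm builds on querying at averaged iterates [8, 16], on optimistic gradient steps [18], and on the observation of Joulani et al. [12] that together these give acceleration. We add the control of sampling and travel errors. Our bound for threshold rules rests on the zigzagging of Frank-Wolfe, known for line search [5] and for non-smooth functions [15].

## 2 Problem Definition

**Dynamics.** An MDP has finite state and action sets, a starting state, and a transition kernel $p$. At time $t$ the agent takes action $a_t$ at state $s_t$. She receives an outcome $V_t\in[0,1]^K$ with mean $v(s_t,a_t)$ and moves to $s_{t+1}\sim p(\cdot|s_t,a_t)$. Given $(s_t,a_t)$, the pair $(V_t,s_{t+1})$ is independent of the past. We write $\bar V_{1:t}=\frac1t\sum_{u\le t}V_u$.

**Reachability.** The MDP has diameter at most $D$: from any state, some policy reaches any other state in expected time at most $D$. Throughout, $D\ge2$ is an integer.

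**Offline Benchmark and Regret.** A distribution $x$ on state-action pairs is *stationary* if $\sum_ax(s,a)=\sum_{s',a'}p(s|s',a')x(s',a')$ for all $s$. Let $\mathcal C$ be the polytope of vectors $\sum_{s,a}v(s,a)x(s,a)$ with $x$ stationary, and let $v^*$ maximize $g$ over $\mathcal C$. As in [6],
$$\mathrm{Reg}(T)=g(v^*)-g(\bar V_{1:T}).$$

**Objectives.** We use the inner product $\langle u,w\rangle=\frac1K\sum_ku_kw_k$ and its norm $|\cdot|$, so the cube $[0,1]^K$ has diameter 1. Gradients and Lipschitz constants refer to this inner product. For $\nu\in[0,1]$ and $H\ge1$, let $\mathcal G(\nu,H)$ be the set of concave $g:\mathbb R^K\to\mathbb R$ such that:

- every supergradient at a point of the cube has norm at most 1;
- $|\theta-\theta'|\le H|w-w'|^\nu$ whenever $\theta,\theta'$ are supergradients at $w,w'$, where $0^0=1$.

Every 1-Lipschitz concave function on $\mathbb R^K$ is in $\mathcal G(0,2)$. The objective of [6] is
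$$g(w)=\langle L,w\rangle-\frac{L_0}2\min_{u\in U}|w-u|^2, \tag{1}$$
with $U\subseteq[0,1]^K$ convex and compact. It is in $\mathcal G(1,1)$ when $L_0+\max_k|L_k|\le1$.

**Local Agents.** A *local agent* knows the MDP and $\nu,H,T$, but not $g$. At any time she may query any finite number of points in the convex hull of the outcomes received so far. Each query returns the value of $g$ and a supergradient. She may randomize, and her computation is unrestricted.

**Threshold Agents.** A *threshold agent* faces a differentiable $g$ and acts in episodes, following one deterministic stationary policy in each. Consider an episode that starts at time $\tau>1$, and the scalar reward $\langle\nabla g(\bar V_{1:\tau-1}),v(s,a)\rangle$. The long-run average reward of her policy from the current state must be within $1/\sqrt\tau$ of the optimum. The rule for ending episodes is arbitrary, and may depend on the MDP, $g$, $T$ and the history. When its confidence regions are replaced by the true model, TFW-UCRL2 is a threshold agent for every fixed or adaptive choice of $Q$.

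## 3 Challenges of Local Objectives, and Algorithm OAT

**Challenges.** Our hard instances are stars. Given a finite set $\mathcal L$ of at least two *leaves*, the deterministic MDP $\mathrm{Star}(\mathcal L,D)$ has states $\mathcal L\cup\{c_1,\dots,c_{D-1}\}$ and starts at $c_1$.

- At a leaf $s$, the agent may *stay*, with outcome $v(s)$, or move to $c_1$.
- From $c_j$ with $j<D-1$, she moves to $c_{j+1}$.
- From $c_{D-1}$, she moves to a leaf of her choice. We call this a *visit*.

Every step other than a stay is a *travel step* and has the same outcome $v(\bot)$. The diameter is $D$, and $k$ visits require at least $kD/2$ travel steps.

To see the difficulty, recall that a first-order method with unrestricted queries needs about $n=\varepsilon^{-2/(1+3\nu)}$ gradients to reach accuracy $\varepsilon$. We construct an objective for which a local agent must make $n$ new visits to obtain each of these gradients. The resulting $n^2$ visits cost $n^2D/T$ in regret. Equating this with $\varepsilon$ gives our rate.

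An algorithm has to match both factors of $n$. It must use an accelerated method, although the running average can never be reset. It must also tolerate the error of realizing each iterate with only about $n$ visits.

**Tracking.** Let $y\in\mathcal C$ be generated by a stationary $x$. Consider the process that repeats the following $k$ times:

1. Draw a state from the state marginal of $x$, and travel there in expected time at most $D$.
2. For $h$ steps, play the policy $\pi(a|s)\propto x(s,a)$.

The procedure $\mathrm{Track}(y,k,h)$ executes the first $kh$ steps of this process.

**Optimistic Averaging with Tracking (OAT)** chooses the targets $y$ by optimistic gradient ascent. Let $\Pi$ be the projection onto $\mathcal C$, and set
$$q=(1+3\nu)/2\in[1/2,2].$$

---

**Algorithm 1** OAT$(\nu,H)$

1. Choose any $z_0\in\mathcal C$, and set $\theta_0=0$.
2. **For** episode $m=1,2,\dots$:
   - Set $h_m=\lceil Dm^q/H\rceil$, $\ \alpha_m=mh_m$, and $\eta_m=1/(1024Dm^2)$.
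   - Compute the target $y_m=\Pi(z_{m-1}+\eta_m\alpha_m\theta_{m-1})$.
   - Run $\mathrm{Track}(y_m,m,h_m)$, which takes $\alpha_m$ steps.
   - Query a supergradient $\theta_m$ at the current running average.
   - Update $z_m=\Pi(z_{m-1}+\eta_m\alpha_m\theta_m)$.

---

**Main Results.** Define
$$\rho=\min\left\{H^{\frac4{5+3\nu}}\left(\frac DT\right)^{\frac{1+3\nu}{5+3\nu}},\ \left(\frac DT\right)^{1/5}\right\}. \tag{2}$$

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following hold for all $\nu\in[0,1]$, $H\ge1$ and $T\ge D\ge2$.*

*(a) There is a deterministic MDP with diameter $D$ and $K\le C(T/D)^3$ on which every local agent, for some $g\in\mathcal G(\nu,H)$, has*
$$\Pr[\mathrm{Reg}(T)\ge c\rho]\ge0.9\quad\text{and}\quad\mathbb E[\mathrm{Reg}(T)]\ge c\rho .$$

*(b) On every known MDP of diameter at most $D$, and for every $g\in\mathcal G(\nu,H)$, OAT has $\mathbb E[\mathrm{Reg}(T)]\le C\rho$. It is run with parameters $(\nu,H)$ if the first term attains the minimum in (2), and with $(0,2)$ otherwise.*

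For $H=1$ the first term always attains the minimum, so OAT does not need to know $T$. For $\nu=1$ we have $\rho=\min\{\sqrt{HD/T},(D/T)^{1/5}\}$. Thus the balancing term $\tilde O(\sqrt{HD/T})$ of [6, 7] is optimal among local agents, up to logarithms, for $1\le H\le(T/D)^{3/5}$. For larger $H$ the optimal regret stops growing.

**Theorem 3.2.** *(a) For every $\nu\in(0,1]$ there is $c_\nu>0$ with the following property. For all $D\ge2$ and $T\ge D/c_\nu$, there is a deterministic instance with $D+3$ states, diameter $D$, $K=4$ and $g\in\mathcal G(\nu,1)$, on which every threshold agent surely has*
$$\mathrm{Reg}(T)\ge c_\nu(D/T)^{\nu/(1+\nu)}.$$
*For $\nu=1$, the objective has the form (1) on the cube.*

*(b) For every $\kappa\ge2$ there are $c_\kappa>0$ and a single deterministic five-state instance, with $K=4$ and an objective of the form (1), on which every threshold agent surely has*
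$$\mathrm{Reg}(T)\ge c_\kappa T^{-\kappa/(2\kappa-1)}\quad\text{for all }T\ge1/c_\kappa .$$
*On the same instance, one fixed schedule has $\mathrm{Reg}(T)=O(T^{-2/3})$ for all $T$.*

As $\kappa$ grows, the exponent in (b) tends to $1/2$. So no way of tuning $Q$ guarantees a better exponent than that of [6], even with a known model and instance-dependent constants. For comparison, we record what knowledge of $g$ allows.

**Claim 3.3.** *Let $g\in\mathcal G(\nu,1)$ and $T\ge D$. An agent who knows $g$, $T$ and the MDP can achieve $\mathbb E[\mathrm{Reg}(T)]=O((D/T)^{(1+\nu)/(3+\nu)})$.*

The Claim is proved in Appendix A.

**Scope.** The instance in Theorem 3.1(a) has $\exp(O(n\log 2n))$ states, where $n\le2(T/D)^{2/5}$. It therefore limits guarantees that do not depend on the size of the MDP, such as the balancing term of [6]. It does not determine the rate of local agents on small MDPs. We prove no upper bound for unknown models.

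## 4 Analysis of Local Agents

In this Section, we prove Theorem 3.1(a). Let
$$\psi(u)=\min\{u^{-1/2},Hu^{-q}\},\qquad n_0=\min\{(T/D)^{2/5},(HT/D)^{1/(q+2)}\}\ge1 .$$
Then $\psi(n_0)=n_0^2D/T=\rho$. Set $n=\lceil n_0\rceil\le2n_0$, so that
$$\rho/4\le\psi(n)\le\rho\le n^2D/T. \tag{3}$$

**The MDP.** Let $B=10n^3$ and $\mathcal L=[B]^n\times[4n]$. Write $b_1(s),\dots,b_n(s)$ for the first $n$ entries of a leaf $s$. With $\delta=1/(32n^2)$, choose vectors $f_\omega\in\{-1,1\}^d$, indexed by $\omega\in[B]\cup\mathcal L$, such that
$$|f_\omega^\top f_{\omega'}|\le\delta d\quad\text{for }\omega\ne\omega'.$$
For random signs, each pair fails with probability at most $2e^{-\delta^2d/2}$ by Hoeffding's inequality. A union bound shows that such vectors exist with $d=O(n^5\log2n)$.

We use $\mathrm{Star}(\mathcal L,D)$ with $K=3nd=O((T/D)^3)$. Split $w\in\mathbb R^K$ into blocks $w^{1,i},w^{2,i},w^{3,i}\in\mathbb R^d$ for $i\in[n]$. The outcomes are as follows.

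| | block $(1,i)$ | block $(2,i)$ | block $(3,i)$ |
|---|---|---|---|
| $v(s)$, for $s\in\mathcal L$ | $(\mathbf 1+f_{b_i(s)})/2$ | $(\mathbf 1+f_s)/2$ | $\mathbf 0$ |
| $v(\bot)$ | $\mathbf 1/2$ | $\mathbf 1/2$ | $\mathbf 1$ |

For a distribution $x$ on $\mathcal L\cup\{\bot\}$, put $w(x)=\sum_sx(s)v(s)$. Let $P(w)$ be the mean of the coordinates in the blocks $(3,i)$. Then $P$ is $\sqrt3$-Lipschitz and $P(w(x))=x(\bot)$.

**The Objective.** The objective depends on a secret $\sigma\in[B]^n$, while the MDP does not. Let $\mathcal L_i=\{s:b_i(s)=\sigma_i\}$, and define
$$\Phi_i(x)=x(\mathcal L_i)-\max_{J\subseteq\mathcal L_i,\ |J|\le n}x(J)\ \in[0,1].$$
This is the mass of $\mathcal L_i$ outside its $n$ heaviest leaves. It stays at zero until more than $n$ leaves of $\mathcal L_i$ are used, however long the agent remains at them. We approximate it by a concave function of the outcome vector:
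$$F_i(w)=\frac1df_{\sigma_i}^\top(2w^{1,i}-\mathbf 1)-\max_{J\subseteq\mathcal L_i,\ |J|\le n}\ \frac1{nd}\sum_{s\in J}\sum_{l=1}^nf_s^\top(2w^{2,l}-\mathbf 1).$$

**Lemma 4.1.** *The function $F_i$ is concave and $9\sqrt n$-Lipschitz, and it depends on $\sigma$ only through $\sigma_i$. For every $x$, we have $|F_i(w(x))-\Phi_i(x)|\le1/(16n)$.*

*Proof.* Concavity and the dependence on $\sigma$ are clear from the definition. An affine function with coefficient vector $a$ is $\sqrt K\|a\|_2$-Lipschitz. For the first term of $F_i$, $\|a\|_2^2=4/d$. For each $J$ we have
$$\Big\|\sum_{s\in J}f_s\Big\|_2^2\le d(n+n^2\delta)\le2nd,$$
so the corresponding term has $\|a\|_2^2\le8/d$. The Lipschitz constant of $F_i$ is thus at most $\sqrt{12n}+\sqrt{24n}\le9\sqrt n$.

At $w(x)$, the first term is within $\delta$ of $x(\mathcal L_i)$. The contribution of each $s\in J$ is within $\delta$ of $x(s)$. The total error is at most $(n+1)\delta\le1/(16n)$. ∎

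We next smooth these functions. Let $r=1/(288n^{3/2})$. For a concave 1-Lipschitz $f$, its Moreau envelope is
$$\mathsf Mf(w)=\max_u\{f(u)-|u-w|^2/(2r)\}.$$
We use the following standard facts [3, 9]. The envelope is concave and differentiable. Its gradient has norm at most 1 and is $(1/r)$-Lipschitz. It satisfies $f\le\mathsf Mf\le f+r/2$, and the maximum is attained within distance $r$ of $w$.

Set $\lambda=\frac12\min\{1,Hr^\nu\}$ and $\varepsilon=\lambda/(9\sqrt n)$. Define
$$F^{(i)}=\min_{j\le i}\Big\{F_j+\frac j{4n}\Big\},\qquad g^{(i)}=\lambda\,\mathsf M\Big(\frac{F^{(i)}}{9\sqrt n}\Big)-\frac P4,\qquad g=g^{(n)}.$$
The function $g^{(i)}$ depends only on $\sigma_1,\dots,\sigma_i$. Since $\psi(n)/5184\le\varepsilon\le\psi(n)/18$, inequality (3) gives
$$\rho/20736\le\varepsilon\le n^2D/(8T). \tag{4}$$

**Lemma 4.2.** *For every $\sigma$, the following hold.*

*(i) $g\in\mathcal G(\nu,H)$.*

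*(ii) For every $x$, we have $g(v^*)-g(w(x))\ge\varepsilon\big(\tfrac5{12}-\Phi_n(x)\big)+x(\bot)/4$.*

*(iii) If the support of $x$ contains at most $n$ leaves of $\mathcal L_i$, then $g=g^{(i)}$ on the ball of radius $r$ around $w(x)$.*

*Proof.* (i) The function $g$ is concave, and $|\nabla g|\le\lambda+\sqrt3/4\le1$. Moreover,
$$|\nabla g(w)-\nabla g(w')|\le\lambda\min\{2,|w-w'|/r\}\le2\lambda r^{-\nu}|w-w'|^\nu\le H|w-w'|^\nu .$$

(ii) Let $x^*$ be uniform on the $4n$ leaves $(\sigma,j)$. Staying at these leaves with these weights is stationary, so $w(x^*)\in\mathcal C$. We have $\Phi_i(x^*)=3/4$ for all $i$. Lemma 4.1 gives $F^{(n)}(w(x^*))\ge3/4$, and hence $g(v^*)\ge3\varepsilon/4$.

For any $x$, we bound $F^{(n)}$ by its last term and add the errors of Lemma 4.1 and of the envelope:
$$g(w(x))\le\varepsilon\Big(\Phi_n(x)+\frac14+\frac1{16n}+\frac1{64n}\Big)-\frac{x(\bot)}4\le\varepsilon\Big(\Phi_n(x)+\frac13\Big)-\frac{x(\bot)}4 .$$
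Subtracting proves (ii).

(iii) Here $\Phi_i(x)=0$, while $\Phi_j(x)\ge0$ for all $j$. For $j>i$, consider the difference
$$\Big(F_j+\frac j{4n}\Big)-\Big(F_i+\frac i{4n}\Big).$$
By Lemma 4.1, it is at least $1/(8n)$ at $w(x)$ and is $18\sqrt n$-Lipschitz. It is therefore non-negative within distance $2r$ of $w(x)$. So $F^{(n)}=F^{(i)}$ on that ball, and the two envelopes agree on the ball of radius $r$. ∎

Part (iii) prevents the agent from learning the entries of $\sigma$ faster than one per $n$ visits.

**Lemma 4.3.** *Fix a local agent, and draw $\sigma$ uniformly. With probability at least $0.9$, during the first $T$ steps she either makes more than $n^2$ visits or visits at most $n$ leaves of $\mathcal L_n$.*

*Proof.* Fix her random seed, and extend her rule arbitrarily to sequences of answers that no objective produces. Consider a simulated run of $T$ steps. In it, a query made after exactly $k$ visits is answered using $g^{(i(k))}$, where
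$$i(k)=\min\{n,\max\{1,\lceil k/n\rceil\}\}.$$

In this run, the first $(i-1)n$ visits are determined by $\sigma_1,\dots,\sigma_{i-1}$. So each of them lands in $\mathcal L_i$ with probability at most $1/B$. Let $\mathcal E$ be the event that, for every $i\in[n]$, none of the first $(i-1)n$ visits lands in $\mathcal L_i$. Then $\Pr[\mathcal E]\ge1-n^3/B=0.9$.

Assume $\mathcal E$, and consider a query made after $k\le n^2$ visits. With $i=i(k)$, we have $k\le in$, so at most $n$ leaves of $\mathcal L_i$ have been visited. The query point is $w(x)$ for some $x$ supported on $\bot$ and the visited leaves. By Lemma 4.2(iii), the simulated answer equals the true one.

By induction on the queries, the true and simulated runs coincide until time $T$ or until visit number $n^2+1$, whichever comes first. If that visit does not occur, then $\mathcal E$ allows at most $n$ visits to $\mathcal L_n$. ∎

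*Proof of Theorem 3.1(a).* By averaging, there is a fixed $\sigma$ for which the event of Lemma 4.3 has probability at least $0.9$. Write $\bar V_{1:T}=w(x)$, where $x$ is the empirical distribution of the $T$ steps. On that event there are two cases.

- If there are more than $n^2$ visits, then (4) gives $x(\bot)/4\ge n^2D/(8T)\ge\varepsilon\ge\varepsilon\Phi_n(x)$.
- Otherwise, $\Phi_n(x)=0$.

In both cases, Lemma 4.2(ii) gives $\mathrm{Reg}(T)\ge5\varepsilon/12$. Off the event, it gives $\mathrm{Reg}(T)\ge-7\varepsilon/12$. Hence $\mathbb E[\mathrm{Reg}(T)]\ge0.3\varepsilon$, and (4) completes the proof. ∎

## 5 Analysis of OAT

In this Section, we prove Theorem 3.1(b). We need two Lemmas, both proved in Appendix A. The first splits the tracking error into unbiased noise and a travel cost.

**Lemma 5.1.** *Run $\mathrm{Track}(y,k,h)$ from any state, and let $W$ be the sum of its first $\ell\le kh$ outcomes. On a possibly enlarged probability space, $W=\ell y+N+E$, where $y+N/\ell\in[0,1]^K$ and*
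$$\mathbb E[N]=0,\qquad\mathbb E|N|^2\le kh^2,\qquad\mathbb E|E|\le kD.$$

The second says that a large change in the gradient forces slack in the concavity inequality.

**Lemma 5.2.** *Let $g\in\mathcal G(\nu,H)$ have supergradients $\theta,\theta'$ at $w,w'$, and let $G=g(w)+\langle\theta,w'-w\rangle-g(w')$. For all $b\ge0$ and $t>0$,*
$$b\,|\theta-\theta'|-tG\le Hb^{1+\nu}t^{-\nu}.$$

**Decomposing the Regret.** Let $M$ be the episode that contains time $T$, and cut that episode at $T$. Let $\ell_m=\lambda_m\alpha_m$ be the length of episode $m$, so that $\lambda_m=1$ for $m<M$ and $\lambda_M\in(0,1]$. These quantities are deterministic.

Put $t_m=\ell_1+\dots+\ell_m$ and $w_m=\bar V_{1:t_m}$. For the analysis, let $\theta_M$ be a supergradient at $w_M$, and define $z_M$ from it by the update in Algorithm 1. Let $W_m=\ell_my_m+N_m+E_m$ be the sum of the outcomes in episode $m$, as in Lemma 5.1. Set $G_1=0$, and for $m\ge2$ set
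$$G_m=g(w_m)+\langle\theta_m,w_{m-1}-w_m\rangle-g(w_{m-1})\ge0 .$$

We have $t_{m-1}(w_{m-1}-w_m)=\ell_mw_m-W_m$, where terms multiplied by $t_0=0$ vanish. Therefore
$$\begin{aligned}t_mg(w_m)-t_{m-1}g(w_{m-1})&=\ell_mg(w_m)+\langle\theta_m,W_m-\ell_mw_m\rangle+t_{m-1}G_m\\&\ge\ell_mg(v^*)+\langle\theta_m,W_m-\ell_mv^*\rangle+t_{m-1}G_m,\end{aligned}$$
where the inequality is by concavity. Summing over $m$ gives
$$T\,\mathrm{Reg}(T)\le\sum_{m=1}^M\Big[\ell_m\langle\theta_m,v^*-y_m\rangle-\langle\theta_m,N_m+E_m\rangle-t_{m-1}G_m\Big]. \tag{5}$$

If $z'=\Pi(z+u)$ and $v\in\mathcal C$, then $2\langle u,v-z'\rangle\le|v-z|^2-|v-z'|^2-|z'-z|^2$. Apply this to $z_m$ with $v=v^*$ and to $y_m$ with $v=z_m$, and add the results. Writing $\Delta_m=\theta_m-\theta_{m-1}$ and $e_m=|z_m-y_m|$, we obtain
$$\alpha_m\langle\theta_m,v^*-y_m\rangle\le\frac{|v^*-z_{m-1}|^2-|v^*-z_m|^2}{2\eta_m}+\alpha_me_m|\Delta_m|-\frac{e_m^2}{2\eta_m}. \tag{6}$$

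Multiply (6) by $\lambda_m$ and substitute it into (5). Since $1/\eta_m$ increases and $\mathcal C$ has diameter at most 1, the first terms of (6) sum to at most $1/(2\eta_M)$ over $m<M$. The term for $m=M$ adds at most $1/(2\eta_M)$.

Next, write $\langle\theta_m,N_m\rangle=\langle\theta_{m-1},N_m\rangle+\langle\Delta_m,N_m\rangle$. The first part has mean zero, because $\theta_{m-1}$ is fixed before episode $m$. Using $|\theta_m|\le1$ and $\mathbb E|E_m|\le Dm$, we arrive at
$$T\,\mathbb E[\mathrm{Reg}(T)]\le\frac1{\eta_M}+\sum_{m=1}^M\big(Dm+\mathbb E[\Xi_m]\big), \tag{7}$$
where
$$\Xi_m=b_m|\Delta_m|-t_{m-1}G_m-\frac{\lambda_me_m^2}{2\eta_m},\qquad b_m=\ell_me_m+|N_m| .$$

**Proposition 5.3.** *For every $m\le M$, we have $\mathbb E[\Xi_m]\le768Dm$.*

*Proof.* Suppose first that $h_m\le D$, which includes $m=1$. Then $|\Delta_m|\le2$ and $\mathbb E[b_m]\le2\alpha_m\le2Dm$. Hence $\mathbb E[\Xi_m]\le4Dm$.

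Now suppose $h_m>D$. Then $m\ge2$ and $\alpha_m\le2Dm^{q+1}/H$. For every $m\ge2$,
$$t_{m-1}\ge\frac DH\sum_{j<m}j^{q+1}\ge\frac{D(m-1)^{q+2}}{H(q+2)}\ge\frac{Dm^{q+2}}{64H}. \tag{8}$$
Thus $\alpha_m/t_{m-1}\le128/m$. Let $u=\sqrt m\,b_m/\alpha_m$. By Lemma 5.2 and the identity $q=\nu+(1+\nu)/2$,
$$b_m|\Delta_m|-t_{m-1}G_m\le H\alpha_m\Big(\frac{\alpha_m}{t_{m-1}}\Big)^\nu m^{-(1+\nu)/2}u^{1+\nu}\le256Dm\,u^{1+\nu}.$$
Moreover,
$$u^{1+\nu}\le1+u^2\le1+2m\lambda_m^2e_m^2+2m|N_m|^2/\alpha_m^2 .$$
The middle term contributes $512Dm^2\lambda_m^2e_m^2\le\lambda_me_m^2/(2\eta_m)$, which is cancelled in $\Xi_m$. The last term has mean at most 2, by Lemma 5.1. Hence $\mathbb E[\Xi_m]\le768Dm$. ∎

*Proof of Theorem 3.1(b).* By (7) and Proposition 5.3, $\mathbb E[\mathrm{Reg}(T)]\le1793DM^2/T$. We also have $M\le(64HT/D)^{1/(q+2)}$. This follows from (8) if $M\ge2$, and from $T\ge D$ if $M=1$. Since $2/(q+2)=4/(5+3\nu)$, the expected regret is at most a constant times the first term of (2).

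The Hölder condition was used only through Lemma 5.2, at points of the cube. With $(\nu,H)=(0,2)$, the conclusion of that Lemma holds there for all our objectives, because $|\theta-\theta'|\le2$ and $G\ge0$. So OAT$(0,2)$ achieves the second term of (2), up to a constant. ∎

## 6 Analysis of Threshold Agents

In this Section, we prove Theorem 3.2. The letters $x,y,z$ now denote scalars.

**The Instances.** Take a star with four leaves, and write its outcomes as $w=((1+x)/2,\,y,\,z,\,0)$.

- The two *narrow* leaves have $(x,y,z)=(\pm\frac12,0,0)$.
- The two *wide* leaves have $(x,y,z)=(\pm1,1,0)$.
- Travel steps have $(x,y,z)=(0,0,1)$.

On points of the cube of this form, our objectives satisfy
$$g(w)=\text{const}-\frac1{16}\Big[\frac{|x|^{1+\nu}}{1+\nu}+\phi(y)+z\Big], \tag{9}$$
with $\phi(0)=0$ and $\phi'\ge0$. An equal mixture of the narrow leaves is optimal. Let $(x_t,y_t,z_t)$ be the running average. Then $R:=16\,\mathrm{Reg}(T)$ equals the bracket in (9) evaluated at $(x_T,y_T,z_T)$.

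*For part (a),* let $\phi(y)=\mu y$ with $\mu=(D/T)^{\nu/(1+\nu)}$, and use (9) on all of $\mathbb R^4$. On the cube, $|\nabla g|\le2\sqrt6/16<1$. The map $x\mapsto\mathrm{sign}(x)|x|^\nu$ is $\nu$-Hölder with constant $2^{1-\nu}$, and $|x-x'|\le4|w-w'|$. So $\nabla g$ has Hölder constant at most $\frac14\cdot2^{1-\nu}4^\nu\le1$, and $g\in\mathcal G(\nu,1)$. For $\nu=1$, this is (1) on the cube, with
$$L_0=1,\qquad L=(0,-\mu/4,-1/4,0),\qquad U=\{w\in[0,1]^4:w_1=\tfrac12\}.$$

*For part (b),* let $D=2$ and use (1) with
$$L_0=1,\qquad L=(0,0,-1/4,0),\qquad U=\{w\in[0,1]^4:w_1=\tfrac12,\ w_4\ge(1+w_2^\kappa)/2\}.$$
Then (9) holds with $\nu=1$ and
$$\phi(y)=\min_{u\in[0,1]}\{2(y-u)^2+u^\kappa+u^{2\kappa}/2\}.$$
Considering $u\le y/2$ and $u>y/2$ separately bounds $\phi$ from below. The minimizer $u$ lies in $[0,y]$, and $\phi'(y)=4(y-u)=\kappa u^{\kappa-1}(1+u^\kappa)$. Hence, for $y\in[0,1]$,
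$$\phi(y)\ge(y/2)^\kappa,\qquad0\le\phi'(y)\le2\kappa y^{\kappa-1}. \tag{10}$$

**The Zigzag.** A *run* is a maximal sequence of consecutive stays at a narrow leaf during the first $T$ steps. Number the runs that meet the window $(T/2,T]$ as $1,\dots,k$. Each needs its own visit, so $k\le2z_TT/D$. Let $\xi_j$ be the sum of the $x$-outcomes before run $j$.

**Lemma 6.1.** *For every threshold agent,*
$$\frac12\le\frac4T\sum_{j=1}^k|\xi_j|+2|x_T|+3y_T+z_T. \tag{11}$$
*Moreover, for each $j$, either $\xi_j=0$ or $\xi_j=tx_t$ for some $1\le t\le T$ with*
$$|x_t|^\nu\le2\phi'(y_t)+32/\sqrt t . \tag{12}$$
*For $j\ge2$, we can take $t>T/2$.*

*Proof.* Let run $j$ have length $\ell_j$, and put $\xi_{k+1}=Tx_T$. The difference $\xi_{j+1}-\xi_j$ consists of $\pm\ell_j/2$ from the run, together with $\pm1$ for each stay at a wide leaf before the next run or time $T$. Summing over $j$ gives
$$\sum_j\ell_j\le4\sum_{j\le k}|\xi_j|+2T|x_T|+2Ty_T .$$
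Counting the steps in the window gives $T/2\le\sum_j\ell_j+Ty_T+Tz_T$. This proves (11).

Suppose the episode containing the first step of run $j$ starts at time $t+1$. Once a deterministic stationary policy stays at a leaf, it stays there until the episode ends. So only travel steps precede the run within this episode. It follows that $\xi_j=tx_t$, or $\xi_j=0$ if $t=0$. It also follows that run $j-1$ has ended by time $t$, so $t>T/2$ when $j\ge2$.

The long-run scalar reward of this episode's policy is that of a narrow leaf. Up to a common additive constant, this reward is at most $|x_t|^\nu/32$, while the better wide leaf earns $(|x_t|^\nu-\phi'(y_t))/16$. The shortfall must be at most $1/\sqrt{t+1}$, which gives (12). ∎

*Proof of Theorem 3.2(a).* Let $c\le1/2$, and suppose that $D/T\le c$ and $R\le c\mu$. Then $y_T\le c$, $z_T\le c\mu$ and $|x_T|\le\sqrt{2c}$.

Note that $\mu\ge T^{-1/2}$. Since $|x_t|\le|x_t|^\nu$, inequality (12) gives $|\xi_1|\le34\mu T$. For $j\ge2$, it gives $|\xi_j|\le(48\mu)^{1/\nu}T$. Using $k\le2c\mu T/D$ and $\mu^{1+1/\nu}=D/T$, inequality (11) becomes
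$$\tfrac12\le136\mu+8\cdot48^{1/\nu}c+2\sqrt{2c}+4c .$$
As $\mu\le c^{\nu/(1+\nu)}$, this is false for a sufficiently small $c$ depending only on $\nu$. For that $c$ we conclude that $R>c\mu$, and we take $c_\nu=c/16$. ∎

*Proof of Theorem 3.2(b).* Let $c\le1$, and suppose that $R\le cT^{-\kappa/(2\kappa-1)}$. Then $k\le RT$, and (10) gives $y_T\le2R^{1/\kappa}$.

For $t>T/2$ we have $y_t\le2y_T$. So (10) and (12) give
$$\frac1T\sum_{j\ge2}|\xi_j|\le RT\Big(\kappa4^\kappa R^{(\kappa-1)/\kappa}+\frac{46}{\sqrt T}\Big)\le(\kappa4^\kappa+46)\,c .$$
For the first run, $t\phi'(y_t)\le2\kappa ty_t\le2\kappa Ty_T$, so $|\xi_1|/T\le4\kappa y_T+32/\sqrt T$.

Choose $c$ so that $4(\kappa4^\kappa+46)c\le1/4$. The bounds on all the remaining terms of (11) tend to zero as $T$ grows. This contradicts (11) for all $T$ beyond a value that depends only on $\kappa$, and the lower bound follows.

For the last assertion, let the agent act in rounds. In round $j$ she stays $j^2$ times at each narrow leaf in turn. During round $j$ we have $T=\Theta(j^3)$, $y_T=0$, $Tz_T\le4j$ and $T|x_T|\le j^2/2$. Hence $\mathrm{Reg}(T)=O(j^{-2})=O(T^{-2/3})$. ∎

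## A Supplementary Proofs

### A.1 Proof of Lemma 5.1

Continue the process behind Track, for the analysis only, until all $k$ segments of $h$ steps are complete. Let $W'$ be the sum of the first $\ell$ outcomes inside these segments, omitting travel. Put $N=W'-\ell y$ and $E=W-W'$. Then $y+N/\ell=W'/\ell$ lies in the cube.

By stationarity, every state-action pair inside a segment has law $x$, so its outcome has mean $y$. The segments start from independently drawn states, and are therefore independent. Thus $N$ is a sum of at most $k$ independent centered vectors, each of norm at most $h$. This gives $\mathbb E[N]=0$ and $\mathbb E|N|^2\le kh^2$.

Suppose that $j$ of the first $\ell$ steps are spent travelling. Then $W$ is obtained from $W'$ by replacing $j$ vectors of the cube with $j$ others, so $|E|\le j$. The expected total travel time is at most $kD$, and hence $\mathbb E|E|\le kD$. ∎

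### A.2 Proof of Lemma 5.2

Since $G\ge0$, we may assume $\theta\ne\theta'$. The function $\chi(u)=g(w)+\langle\theta,u-w\rangle-g(u)$ is convex and non-negative, and $\chi(w')=G$.

Let $s=b/t$ and $u=w'-s(\theta-\theta')/|\theta-\theta'|$, and let $\theta''$ be a supergradient of $g$ at $u$. Then $\theta-\theta''$ is a subgradient of $\chi$ at $u$, and $|\theta''-\theta'|\le Hs^\nu$. Therefore
$$G\ge\chi(u)+\langle\theta-\theta'',w'-u\rangle\ge s|\theta-\theta'|-Hs^{1+\nu}.$$
Multiplying by $t$ proves the Lemma. ∎

### A.3 Proof of Claim 3.3

Run $\mathrm{Track}(v^*,k,h)$ for $T$ steps, with $k=\lceil(T/D)^{2/(3+\nu)}\rceil\le T$ and $h=\lceil T/k\rceil\le2T/k$. Let $\theta^*$ be a supergradient at $v^*$, and take $N,E$ from Lemma 5.1 with $\ell=T$. The Lipschitz and Hölder conditions give
$$g(\bar V_{1:T})\ge g(v^*+N/T)-|E|/T\ge g(v^*)+\langle\theta^*,N\rangle/T-|N/T|^{1+\nu}-|E|/T .$$
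Taking expectations and applying Jensen's inequality,
$$\mathbb E[\mathrm{Reg}(T)]\le(4/k)^{(1+\nu)/2}+kD/T=O\big((D/T)^{(1+\nu)/(3+\nu)}\big).\qquad∎$$
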